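# A Short Proof of the Convergence Rate for Contrastive Network Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network edge embedding represents the edges of a sample of networks by low-dimensional vectors. For sparse networks with heterogeneous noise, Dong, Zhou, Nakada, Li and Zhang (2025) proposed the contrastive method ACERL. Their main theorem bounds its error by $(s/s^*)\sqrt{s^*r\log d/n}$. We give a short proof of this theorem, based on one deterministic inequality for a single thresholded gradient step. The proof uses no Hessian, no auxiliary minimizer and no eigenvector perturbation bound. It also improves the rate to $\sqrt{sr\log d/n}$, needs fewer samples than the original argument, and allows the mask to be updated after every step.

## 1 Introduction

Contrastive learning estimates a representation by comparing two augmented views of each observation. In a linear factor model, complementary random masks delete the diagonal of the sample covariance matrix. This removes heterogeneous noise variances, but it leaves a bias (Ji et al., 2023). With brain connectivity data in mind, Dong et al. (2025) introduced Adaptive Contrastive Edge Representation Learning (ACERL), which corrects the bias by learning the mask. Its inner loop is thresholded gradient descent, and its outer loop updates the mask. Their main result, Theorem 3.2, gives a rate that is minimax optimal when the rank is bounded and the working sparsity is of the order of the true one.

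Their proof, the only one we know, joins two lines of work. The first concerns nonconvex gradient methods. Examples include hard thresholding with a relaxed sparsity level (Jain et al., 2014; Shen and Li, 2018), factored gradient descent (Chen and Wainwright, 2015; Tu et al., 2016), and their combination by Gao and Ma (2023), which supplies the analysis of the inner loop. The second concerns diagonal imputation, where the HeteroPCA analysis of Zhang et al. (2022) supplies the argument for the outer loop. The combined proof is long, because it first solves each inner problem and then studies how the solution responds to a change in the diagonal.

In this article, we show that neither task is necessary. First, we compare each iterate directly with the truth, as Chen and Wainwright (2015) do for other low-rank problems. After the usual Procrustes rotation, the noiseless step is an explicit linear contraction plus a quadratic remainder. Second, the mask enters the step only through a diagonal matrix $B$ that multiplies the current iterate $Q$, and
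$$\|BQ\|_F\le \|B\|_F\,\|Q\|_{2,\infty}.$$
Near an incoherent target the last factor is small, so each step damps the error of the mask. This elementary inequality does the job of Lemma 1 of Zhang et al. (2022), and it replaces the whole spectral analysis of the outer loop. Finally, one scalar linear recursion covers both loops. The only results we import are scalar concentration inequalities and the standard net bound.

Our notation is as follows. For a matrix $A$, we write $\|A\|_{\rm sp}$ and $\|A\|_F$ for the spectral and Frobenius norms, $A_e$ for row $e$, and $\|A\|_{2,\infty}=\max_e\|A_e\|_2$. The set of nonzero rows is $\operatorname{supp}(A)$, and $A$ is *$s$-sparse* if there are at most $s$ of them. The matrix $A_{\mathcal I}$ is $A$ with the rows outside $\mathcal I$ set to zero, and $A_{\mathcal I\mathcal I}$ is a principal submatrix. The diagonal and off-diagonal parts of $A$ are $D(A)$ and $\Delta(A)$. We put $\operatorname{dist}(A,B)=\min_O\|AO-B\|_F$ over orthogonal $O$, and $a\wedge b=\min(a,b)$. The constants $c,c_0,C$, and those hidden in $\lesssim$, depend only on the constants in the model and in Assumptions 3.1 and 3.2.

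Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 compares them with the original statement and proof. All proofs are in the Supplementary Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

We observe $n$ independent networks on $d\ge3$ edges,
$$x_i=Q^*z_i+\xi_i\in\mathbb R^d .$$
The vectors $z_i\in\mathbb R^r$ and $\xi_i$ are independent and centered, with covariance matrices $I_r$ and $\Sigma^*=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Let $\sigma^2=\max_e\sigma_e^2$. The edge embedding matrix $Q^*\in\mathbb R^{d\times r}$ is $s^*$-sparse, with singular values $\lambda_1\ge\dots\ge\lambda_r>0$ and left singular vectors $U^*\in\mathbb R^{d\times r}$. As in Dong et al. (2025), the observations are sub-Gaussian vectors: $\|\langle u,x_i\rangle\|_{\psi_2}\le\nu$ for all unit vectors $u$, where $\nu^2\lesssim\lambda_1^2+\sigma^2$.

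### 2.2 Contrastive loss with adaptive masking

Let $M=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. The two views of $x_i$ are $Ax_i$ and $(I-A)x_i$, where $A$ is diagonal with independent entries. Entry $e$ equals $1/2$ with probability $p_e^2$, and is otherwise uniform on $\{0,1\}$. The regularized triplet loss is
$$\mathcal L(Q;A)=-\operatorname{tr}\{Q^\top AM(I-A)Q\}+\tfrac18\|QQ^\top\|_F^2 .$$
Up to a constant, its expectation over $A$ is $\frac18\|QQ^\top-N\|_F^2$, where $N=\Delta(M)+P^2D(M)$ and $P=\operatorname{diag}(p_1,\dots,p_d)$.

Given an earlier estimate $R$, ACERL chooses $p_e=(\|R_e\|_2/\sqrt{M_{ee}})\wedge1$. The matrix $N$ then becomes
$$N(R)=\Delta(M)+\operatorname{diag}\big(M_{ee}\wedge\|R_e\|_2^2\big).$$

### 2.3 Two-level iterative estimation

Let $HT(Y,s)$ retain $s$ rows of $Y$ of largest norm, with ties broken arbitrarily, and set the others to zero. If $s\ge d$, it retains every row. A thresholded gradient step on the expected loss is
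$$\Phi_R(Q)=HT\big(Q-\gamma\{QQ^\top-N(R)\}Q,\ s\big).$$
For step size $\eta$, the loss above gives $\gamma=\eta/2$, whereas the normalization in the appendix of Dong et al. (2025) gives $\gamma=2\eta$. We allow any $\gamma\in[\eta/2,2\eta]$.

> **Algorithm 1** (ACERL on the expected loss).
>
> 1. Set $Q=HT(\widehat Q^{(0)},s)$. Set $R=\widehat Q^{(0)}$, or set $R=0$, which corresponds to the initial mask $p=0$.
> 2. For $k=1,\dots,K$: repeat $Q\leftarrow\Phi_R(Q)$ for $T^{(k)}$ steps, then set $\widehat Q^{(k)}=Q$ and $R=Q$.
> 3. Return $\widehat Q^{(K)}$.

## 3 Theoretical Guarantees

We first state a bound for one step, and then the bound for the final estimator. The regularity conditions are those of Dong et al. (2025).

**Assumption 3.1.** $\sigma^2\asymp1$.

**Assumption 3.2.** $\lambda_1^2\asymp1$, and $\lambda_1^2/\lambda_r^2<c_1$ for a constant $c_1$.

**Assumption 3.3.** $\|U^*\|_{2,\infty}^2\le c_2/r$ for a small enough constant $c_2$.

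**Assumption 3.4.** $\|\widehat Q^{(0)}\widehat Q^{(0)\top}-Q^*Q^{*\top}\|_F\le\lambda_r^3/(20\lambda_1)$.

For Theorems 3.1 and 3.2, it suffices that $c_2\le1/(144c_1^2)$. We also keep the original tuning conditions, including their numerical constants:
$$\eta\le\frac{6}{43\lambda_1^2},\qquad s\ge\frac{36s^*}{\lambda_r^4\eta^2}.\tag{3.1}$$

The data enter the analysis only through
$$E=M-Q^*Q^{*\top}-\Sigma^*,\qquad W=\max_{|\mathcal I|\le3s}\|E_{\mathcal I\mathcal I}\|_{\rm sp}.$$
Define a contraction rate, a radius, a statistical error and a mask error by
$$\theta=\frac{\gamma\lambda_r^2}{3},\qquad \rho=\frac{\lambda_r^2}{12\lambda_1},\qquad \varepsilon=\frac{26\lambda_1\sqrt r\,W}{\lambda_r^2},\qquad b(R)=\frac{\|D(RR^\top-Q^*Q^{*\top})\|_F}{\lambda_1}.$$

**Theorem 3.1.** *Let Assumptions 3.2 and 3.3 and condition (3.1) hold.*

*(a) If $Q$ is $s$-sparse and $\operatorname{dist}(Q,Q^*)\le\rho$, then for every $R$,*
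$$\operatorname{dist}(\Phi_R(Q),Q^*)\le(1-\theta)\operatorname{dist}(Q,Q^*)+\theta\,\frac{2b(R)+\varepsilon}{3}.$$

*(b) We have $b(0)\le\rho$, and $b(R)\le\operatorname{dist}(R,Q^*)$ whenever $\operatorname{dist}(R,Q^*)\le\rho$.*

Thus the new error is at most a weighted average of the current error, the error at the last mask update, and $\varepsilon$. Iterating gives the main theorem.

**Theorem 3.2.** *Let Assumptions 3.1 to 3.4 and condition (3.1) hold, and let*
$$rs\log d\le c_0n\tag{3.2}$$
*for a small enough constant $c_0$. Suppose that $T^{(k)}\ge T\ge1$ for all $k$, and that $K\ge3\log n/(1\wedge\theta T)$. Then, with probability at least $1-5e^{-s\log d}$,*
$$\big\|\widehat Q^{(K)}\widehat Q^{(K)\top}-Q^*Q^{*\top}\big\|_F\lesssim\sqrt{\frac{sr\log d}{n}}\le\frac{s}{s^*}\sqrt{\frac{s^*r\log d}{n}}.\tag{3.3}$$

When $r$ and $s/s^*$ are bounded, (3.2) is the condition $s^*\log d\ll n$. In general, (3.2) holds whenever the right-hand side of (3.3) is at most $\sqrt{c_0}$. So it can fail only when that bound is, up to a constant, no better than what Assumption 3.4 grants the initial value.

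A separate argument extends (3.3) to such large ranks, if the step size is below a constant that also depends on the noise level. Theorem 3.2 does not rely on this extension.

**Proposition 3.3.** *If $\gamma(\lambda_1^2+\sigma^2)\le1/5$, then Theorem 3.2 holds for every $r$ with (3.2) replaced by $s\log d\le c_0n$.*

## 4 Comparison with the Original Analysis

Theorem 3.2 of Dong et al. (2025) asserts the right-hand bound in (3.3) under Assumptions 3.1 to 3.4 and condition (3.1). Four parts of that statement take their precise meaning from its proof, and we read them as that proof does.

*Expected loss.* Their algorithm box draws one mask per step, but their proof takes gradient steps on the expected loss, as Algorithm 1 does. With one mask per step the bound is false (Appendix C.1).

*Masking probability.* Their display (2.2) gives the value $1/2$ probability $p_e$. Their Theorem 3.1 and their proofs use $N=\Delta(M)+P^2D(M)$, which corresponds to probability $p_e^2$. We use the same $N$. With $P$ in place of $P^2$, the population diagonal at $R=Q^*$ would be $\|Q_e^*\|_2(\|Q_e^*\|_2^2+\sigma_e^2)^{1/2}$, so $Q^*$ would in general not be a fixed point.

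*Initialization and iteration counts.* Their proof treats the starting point as $s$-sparse, in which case our initial thresholding changes nothing. Their inner count $T^{(k)}=\Omega(\log n\wedge\log(2^kr))$ contains a factor of order $1/(\eta\lambda_r^2)$ in the proof. Hence $\theta T\gtrsim1$, and our condition on $K$ becomes their $K=\Omega(\log n)$.

*Sample size.* They write $s^*\log d\ll n$ without defining $\ll$. To close, their induction requires $(s/s^*)\,r\sqrt{s\log d/n}$ to be below a small constant, which is stronger than (3.2). Some restriction on $s$ is necessary (Appendix C.2).

Theorem 3.2 therefore covers every regime reached by the original argument, and Proposition 3.3 goes further. We make no claim when both (3.2) and the step size condition of Proposition 3.3 fail. The original argument does not reach that case either.

We next compare the proofs. The original constructs a restricted minimizer for each support and proves local strong convexity and smoothness from the Hessian. It then invokes two results of Gao and Ma (2023), the Eckart–Young, Weyl and Davis–Kahan theorems, and three lemmas of Zhang et al. (2022), and ends with a quadratic recursion. Here these steps are replaced by the identity (B.2), two short algebraic lemmas and a linear recursion.

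The shorter route also loses less. The rate improves by a factor $\sqrt{s/s^*}$, the constant $c_2$ need not shrink as $s/s^*$ grows, and $T=1$ is allowed. The term $s^2\log d/n$, which the original proof drops in its last line, does not arise.

---

# Supplementary Appendix

Sections A, B.1 and B.2 form the complete proof of the main theorem. Section B.3 proves the extension to large ranks, and Section C gives the two examples mentioned in Section 4.

## A Auxiliary Lemmas

All three lemmas are standard, and we include their proofs. Lemma A.1 is a version of Lemma 5.4 of Tu et al. (2016) with a weaker constant. Lemma A.2 is a row version of the counting argument behind Lemma 1 of Jain et al. (2014).

### A.1 Matrix algebra

Call $Q$ *aligned* if $\|Q-Q^*\|_F=\operatorname{dist}(Q,Q^*)$ and $Q^{*\top}Q$ is symmetric positive semidefinite. Every $Q$ can be aligned by an orthogonal matrix. Indeed, if $Q^{*\top}Q=V_1\Lambda V_2^\top$ is a singular value decomposition, then $O=V_2V_1^\top$ maximizes $\operatorname{tr}(Q^{*\top}QO)$, and $Q^{*\top}QO=V_1\Lambda V_1^\top$.

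Row norms do not change under $Q\mapsto QO$. Hence $HT$ and $\Phi_R$ commute with this map when ties are broken in the same way, and $b$ is invariant under it. We may therefore align a matrix before applying any of them.

**Lemma A.1.** *If $\delta=\operatorname{dist}(Q,Q^*)$, then*
$$\lambda_r\delta/\sqrt2\le\|QQ^\top-Q^*Q^{*\top}\|_F\le(2\lambda_1+\delta)\delta .$$

*Proof.* Align $Q$, and put $H=Q-Q^*$ and $F=Q+Q^*$. Then $2(QQ^\top-Q^*Q^{*\top})=HF^\top+FH^\top$, which gives the upper bound. By alignment, $H^\top F$ is symmetric and $F^\top F\succeq Q^{*\top}Q^*\succeq\lambda_r^2I$. Hence
$$\|HF^\top+FH^\top\|_F^2=2\|HF^\top\|_F^2+2\operatorname{tr}\{(H^\top F)^2\}\ge2\lambda_r^2\delta^2.\qquad\square$$

**Lemma A.2.** *Let $s\ge s^*$ and $\mathcal S=\operatorname{supp}(Q^*)$, and let $\mathcal J$ be the set of rows retained by $HT(Y,s)$. Then*
$$\|HT(Y,s)-Q^*\|_F\le\big(1+\sqrt{s^*/s}\big)\,\|(Y-Q^*)_{\mathcal J\cup\mathcal S}\|_F .$$

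*Proof.* We have $HT(Y,s)-Q^*=(Y-Q^*)_{\mathcal J\cup\mathcal S}-Y_{\mathcal S\setminus\mathcal J}$, so we may assume that $\mathcal S\setminus\mathcal J$ is nonempty. Then $|\mathcal J|=s$. With $m=|\mathcal J\cap\mathcal S|$, we get $|\mathcal S\setminus\mathcal J|/|\mathcal J\setminus\mathcal S|\le(s^*-m)/(s-m)\le s^*/s$. No discarded row is longer than a retained row, so
$$\|Y_{\mathcal S\setminus\mathcal J}\|_F^2\le\frac{s^*}{s}\|Y_{\mathcal J\setminus\mathcal S}\|_F^2=\frac{s^*}{s}\|(Y-Q^*)_{\mathcal J\setminus\mathcal S}\|_F^2.\qquad\square$$

### A.2 Concentration

**Lemma A.3.** *If $s\log d\le n$, then $W\le C\nu^2\sqrt{s\log d/n}$ with probability at least $1-5e^{-s\log d}$.*

*Proof.* Fix a unit vector $u$. The variables $y_i=\langle u,x_i\rangle$ are independent and centered, with $\psi_2$-norm at most $\nu$. We apply the Bernstein and Hoeffding inequalities (Vershynin, 2012, Propositions 5.16 and 5.10). For $t>0$, with probability at least $1-5e^{-t}$,
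$$|u^\top Eu|\le\Big|\frac1n\sum_i(y_i^2-\mathbb Ey_i^2)\Big|+\bar y^2\le C\nu^2\Big(\sqrt{\frac tn}+\frac tn\Big)+C\nu^2\frac tn .$$
The unit sphere of $\mathbb R^m$ has a $1/4$-net of at most $9^m$ points. For symmetric $A$, the maximum of $|u^\top Au|$ over this net is at least $\|A\|_{\rm sp}/2$ (ibid., Lemmas 5.2 and 5.4). Take such a net on each set of $m=3s\wedge d$ coordinates. This gives at most $(9d)^{3s}\le d^{9s}$ vectors, and a union bound with $t=10s\log d$ finishes the proof. $\square$

## B Proofs for Section 3

Condition (3.1), the range $\gamma\in[\eta/2,2\eta]$, and Assumptions 3.2 and 3.3 give
$$\gamma\lambda_1^2\le\frac13,\qquad \sqrt{\frac{s^*}{s}}\le\frac{\eta\lambda_r^2}{6}\le\theta\le\frac19,\qquad \|Q^*\|_{2,\infty}\le\lambda_1\|U^*\|_{2,\infty}\le\frac{\rho}{\sqrt r}.\tag{B.1}$$
We also use $\rho\le\lambda_1/12$.

### B.1 Proof of Theorem 3.1

(a) Align $Q$, and put $H=Q-Q^*$ and $\delta=\|H\|_F\le\rho$. Let $Y=Q-\gamma\{QQ^\top-N(R)\}Q$, and let $\mathcal J,\mathcal S$ be as in Lemma A.2. We expand $QQ^\top-Q^*Q^{*\top}=HQ^{*\top}+Q^*H^\top+HH^\top$ and use $H^\top Q^*=Q^{*\top}H$. This gives
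$$Y-Q^*=Z_1-\gamma Z_2+\gamma Z_3,\tag{B.2}$$
where
$$\begin{aligned}
Z_1&=H-\gamma(HQ^{*\top}Q^*+Q^*Q^{*\top}H),\\
Z_2&=(HQ^{*\top}+Q^*H^\top)H+HH^\top Q,\\
Z_3&=\{N(R)-Q^*Q^{*\top}\}Q .
\end{aligned}$$

First, the map $V\mapsto VQ^{*\top}Q^*+Q^*Q^{*\top}V$ is self-adjoint on $\mathbb R^{d\times r}$. Its quadratic form is $\|VQ^{*\top}\|_F^2+\|Q^{*\top}V\|_F^2$, so its spectrum lies in $[\lambda_r^2,2\lambda_1^2]$. Since $2\gamma\lambda_1^2\le1$,
$$\|Z_1\|_F\le(1-\gamma\lambda_r^2)\delta=(1-3\theta)\delta .$$

Second, $\|Q\|_{\rm sp}\le2\lambda_1$, so
$$\gamma\|Z_2\|_F\le4\gamma\lambda_1\delta^2\le4\gamma\lambda_1\rho\,\delta=\theta\delta .$$

Third, put $\beta_e=\|R_e\|_2^2-\|Q_e^*\|_2^2$, so that $\|\beta\|_2=\lambda_1b(R)$. Since $M_{ee}=\|Q_e^*\|_2^2+\sigma_e^2+E_{ee}$, we have
$$N(R)-Q^*Q^{*\top}=E+\operatorname{diag}(g_e),\qquad g_e=\sigma_e^2\wedge(\beta_e-E_{ee}).$$
Because $\sigma_e^2\ge0$, we have $|g_e|\le|\beta_e-E_{ee}|\le|\beta_e|+W$. Also, $\mathcal J\cup\mathcal S\cup\operatorname{supp}(Q)$ has at most $3s$ elements, so $\|(EQ)_{\mathcal J\cup\mathcal S}\|_F\le W\|Q\|_F$. Using $\|Q\|_{2,\infty}\le2\rho$ and $\|Q\|_F\le\frac{13}{12}\lambda_1\sqrt r$, we obtain
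$$\gamma\|(Z_3)_{\mathcal J\cup\mathcal S}\|_F\le\gamma\|\beta\|_2\|Q\|_{2,\infty}+2\gamma W\|Q\|_F\le\theta\,\frac{2b(R)+\varepsilon}{4}.$$

Adding the three bounds and applying Lemma A.2 gives
$$\operatorname{dist}(\Phi_R(Q),Q^*)\le(1+\theta)\Big\{(1-2\theta)\delta+\theta\,\frac{2b(R)+\varepsilon}{4}\Big\}.$$
Part (a) follows, since $(1+\theta)(1-2\theta)\le1-\theta$ and $1+\theta\le4/3$.

(b) By (B.1), $\lambda_1b(0)\le\|Q^*\|_{2,\infty}\|Q^*\|_F\le\lambda_1\rho$. For the second claim, align $R$ and put $H=R-Q^*$. Then
$$|\beta_e|\le(2\|Q_e^*\|_2+\|H_e\|_2)\|H_e\|_2\le3\rho\|H_e\|_2\le\lambda_1\|H_e\|_2 .$$
Squaring and summing over $e$ gives $b(R)\le\|H\|_F$. $\square$

### B.2 Proof of Theorem 3.2

We work on the event of Lemma A.3. There $\varepsilon\lesssim\sqrt{sr\log d/n}$, so $\varepsilon\le\rho$ by (3.2). Define
$$\tau=\frac{2+(1-\theta)^T}{3},\qquad \delta_k=\varepsilon+\tau^k(\rho-\varepsilon)\in[\varepsilon,\rho].$$
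We claim that after $k$ outer iterations, the pair $(Q,R)$ in Algorithm 1 satisfies
$$\operatorname{dist}(Q,Q^*)\le\delta_k,\qquad b(R)\le\delta_k .$$

For $k=0$, Assumption 3.4 and Lemma A.1 give $\operatorname{dist}(\widehat Q^{(0)},Q^*)\le\sqrt2\lambda_r^2/(20\lambda_1)\le0.9\rho$. By Lemma A.2, thresholding multiplies this by at most $10/9$. Theorem 3.1(b) gives $b(R)\le\rho$ for both choices of $R$.

Suppose the claim holds for $k$, and let $m=(2\delta_k+\varepsilon)/3\le\delta_k$. Apply Theorem 3.1(a) repeatedly. After $t$ further inner steps,
$$\operatorname{dist}(Q,Q^*)\le m+(1-\theta)^t(\delta_k-m).$$
The right-hand side never exceeds $\delta_k\le\rho$, so each application is valid. For $t\ge T$, it is at most $\varepsilon+\tau(\delta_k-\varepsilon)=\delta_{k+1}$. After the mask update, Theorem 3.1(b) gives $b(R)\le\delta_{k+1}$. This proves the claim.

Finally, $1-\tau\ge(1-e^{-\theta T})/3\ge(1\wedge\theta T)/6$, so $\tau^K\le n^{-1/2}$. By Lemma A.1,
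$$\big\|\widehat Q^{(K)}\widehat Q^{(K)\top}-Q^*Q^{*\top}\big\|_F\le3\lambda_1\Big(\varepsilon+\frac{\rho}{\sqrt n}\Big)\lesssim\sqrt{\frac{sr\log d}{n}}.\qquad\square$$

### B.3 Proof of Proposition 3.3

We view the algorithm as alternating descent for least squares factor analysis, a classical viewpoint (see, e.g., Ciccone et al., 2018). Write $\widehat Q=\widehat Q^{(K)}$ and $X=\widehat Q\widehat Q^\top-Q^*Q^{*\top}$. By Theorem 3.2 we may assume $rs\log d>c_0n$. It then suffices to show $\|X\|_F\lesssim1+\sqrt rW$ on the event of Lemma A.3.

Put $L=\frac54(\lambda_1^2+\sigma^2)$, so that $\gamma L\le1/4$. For small $c_0$ we have $W\le L/5$, and hence $0\preceq M_{\mathcal I\mathcal I}\preceq LI$ whenever $|\mathcal I|\le3s$. Since $0\preceq M-N(R)\preceq D(M)$, we also have $\|N(R)_{\mathcal I\mathcal I}\|_{\rm sp}\le L$.

First, every iterate satisfies $\|Q\|_{\rm sp}^2\le L$. This holds at the start by Assumption 3.4. It is preserved because $x-\gamma x^3$ increases on $[0,\sqrt L]$, which gives
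$$\|\Phi_R(Q)\|_{\rm sp}\le\|Q-\gamma QQ^\top Q\|_{\rm sp}+\gamma L\|Q\|_{\rm sp}\le(1-\gamma L)\sqrt L+\gamma L\sqrt L=\sqrt L .$$

Second, $f(Q,R)=\frac14\|QQ^\top-N(R)\|_F^2$ never increases. Consider a step $Q^+=HT(Y,s)$, with $Y$ as in Section B.1. Restrict $f(\cdot,R)$ to matrices supported on $\operatorname{supp}(Q)\cup\operatorname{supp}(Q^+)$ with spectral norm at most $\sqrt L$. On this convex set its gradient is Lipschitz with constant $4L\le1/\gamma$. Since $Q^+$ is an $s$-sparse matrix nearest to $Y$,
$$f(Q^+,R)-f(Q,R)\le\frac{\|Q^+-Y\|_F^2-\|Q-Y\|_F^2}{2\gamma}\le0 .$$
A mask update gives $f(Q,Q)\le f(Q,R)$, because $M_{ee}\wedge\|Q_e\|_2^2$ is the point of $[0,M_{ee}]$ nearest to $\|Q_e\|_2^2$.

Let $X_0$ be the value of $QQ^\top-Q^*Q^{*\top}$ at the start, so that $\|X_0\|_F\le3\lambda_1\rho$. At the start, the diagonal contributes at most $\|D(\widehat Q^{(0)}\widehat Q^{(0)\top})\|_F^2\le(2\lambda_1\rho)^2$ to $4f$, by Theorem 3.1(b). Monotonicity therefore yields
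$$\|\Delta(X-E)\|_F^2\le\|\Delta(X_0-E)\|_F^2+C .$$
Each of $X$ and $X_0$ has rank at most $2r$. Each is supported on a principal block of size at most $2s$, on which $\Delta(E)$ has spectral norm at most $2W$. Expanding the squares gives
$$\|\Delta(X)\|_F^2\le C+2\operatorname{tr}\{\Delta(E)(X-X_0)\}\lesssim1+\sqrt rW(1+\|X\|_F).\tag{B.3}$$

Third, we show that $\|X\|_F\lesssim\|\Delta(X)\|_F$. Let $\Pi^*=U^*U^{*\top}$, and let $\Pi$ be an orthogonal projection of rank $r$ with $\Pi\widehat Q=\widehat Q$. The ranks are equal, so $\|\Pi(I-\Pi^*)\|_F=\|(I-\Pi)\Pi^*\|_F$. Call this number $a$. Then
$$\|X(I-\Pi^*)\|_F\le La,\qquad \|X\Pi^*\|_F\ge\|(I-\Pi)Q^*Q^{*\top}\|_F\ge\lambda_r^2a .$$
It follows that
$$\|X\|_F\le\Big(1+\frac{L}{\lambda_r^2}\Big)\|X\Pi^*\|_F\le\Big(1+\frac{L}{\lambda_r^2}\Big)\big\{\|\Delta(X)\|_F+\|U^*\|_{2,\infty}\|X\|_F\big\}.$$
For small $c_2$, the last term is absorbed on the left. Together with (B.3), this gives $\|X\|_F\lesssim1+\sqrt rW$. $\square$

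## C Proofs for Section 4

In both examples, $r=1$ and $\eta=6/43$. The target $Q^*$ is a unit vector with a fixed number $s^*\ge1/c_2$ of equal nonzero entries. All $z_i$ and all coordinates of the $\xi_i$ are independent random signs.

### C.1 One mask per step

Fix $s$ satisfying (3.1), and let $n,d\to\infty$ with $\log d=o(n)$. Suppose that (3.3) held with one random mask per step. The iteration counts are only bounded from below. So, for large enough counts, $\widehat Q^{(K-1)}$ and the last two iterates $q,q^+$ would all converge to $\pm Q^*$ in probability.

Then $\max_ep_e$ stays away from one with probability tending to one. Hence, with probability bounded away from zero, the last mask equals one on all of the at most $s$ coordinates in $\operatorname{supp}(q)$. On those coordinates, the data term $\{AM(I-A)+(I-A)MA\}q$ of the gradient vanishes. Each of them is therefore multiplied by $1-\eta\|q\|_2^2/2$ or set to zero. This contradicts $|\langle q,q^+\rangle|\to1$. $\square$

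### C.2 Unrestricted working sparsity

Let $s=d=n^2$, so that $s^*\log d=o(n)$. Here $M_{ee}\le4$, so $\|N(R)-M\|_{\rm sp}\le4$ for every $R$. With probability tending to one, $\ell=\|M\|_{\rm sp}\ge\operatorname{tr}(M)/n\ge n/2$.

Let $v$ be a leading unit eigenvector of $M$ with $\langle v,Q^*\rangle\ge0$. The initial value $Q^*+v/50$ satisfies Assumption 3.4, and the next iterate has norm at least $\gamma\ell/50-C$. For large $n$, every later step satisfies
$$\|q^+\|_2\ge\{\gamma\|q\|_2^2-\gamma(\ell+4)-1\}\|q\|_2\ge\|q\|_2^2 .$$
After $\Omega(\log n)$ steps the error exceeds every power of $n$, whereas the right-hand side of (3.3) is $O(n^2)$. $\square$
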